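# Security Games with One Leaking Target Are Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Sinha, Rabinovich, Dughmi and Tambe introduced zero-sum security games in which the attacker learns whether one target is protected before he attacks. They proved that the defender oracle is NP-hard even without scheduling constraints. This does not settle the complexity of the game, because the oracle accepts an arbitrary matrix while a game has at most three numbers per target. We prove that the game itself is strongly NP-hard, both when all targets are equally likely to leak and when the attacker picks the leaking target. Hence neither model has a fully polynomial approximation scheme unless P = NP. We also limit how far the algorithm for a small set of $m$ leaking targets can be extended. It runs in polynomial time for $m=O(\log n)$, and under the Exponential Time Hypothesis no algorithm does so for $m=(\log n)^{2+\zeta}$ with any fixed $\zeta>0$.

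## 1 Introduction

In a Stackelberg security game, a defender commits to a random allocation of $k$ resources to $n$ targets, and an attacker then chooses a target [9]. When the game is zero-sum and has no scheduling constraints, a small linear program solves it. Xu et al. [12] added one feature to this game: the attacker may see the realized protection status of a single target. The leaking target is either random (the PRIL model) or chosen by the attacker (the ADIL model). They asked for the computational complexity of the optimal defense.

As evidence of hardness, they showed that linear optimization over the polytope of pairwise marginals is NP-hard, and likewise the defender oracle used in column generation. On the positive side, they gave an oracle running in time $\mathrm{poly}(n,2^m)$ when only $m$ targets can leak. They also gave an approximation of roughly $1-1/e$, with an additive loss, for uniform leakage, and two sampling heuristics.

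The result of [12] is sometimes quoted as NP-hardness of the optimal strategy [11], but its reductions do not produce games. They place an adjacency matrix in the objective of the oracle, and it is not shown that solving a game ever requires such an objective. Without leakage, Xu [10] proved that computing an equilibrium is equivalent to computing a best response. That equivalence uses a free pair of payoffs for each coordinate of the defender's polytope. With leakage there are $\Theta(n^2)$ coordinates and only $2n$ payoffs. Other hardness results encode their instances in schedules or graphs [7, 8], or, for leakage in normal-form games, in an arbitrary payoff matrix [1]. None of these is available here, and to our knowledge no reduction to the game itself was known.

This paper gives such reductions. For every fixed probability $p_0<1$ that nothing leaks, we prove strong NP-hardness of PRIL with uniform leakage (Theorem 1) and of ADIL (Theorem 2). The graph is encoded in the attacker's best responses to a reference strategy, and that strategy is optimal exactly when the graph has no large clique. Section 4 derives lower bounds for each direction pursued in [12]: approximation, sampling and small leakage support.

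Two ingredients are standard. Detecting a clique as a dense subgraph of bounded size is a familiar argument (see [2] for that problem). Making a maximizer reveal a number by offering him the tangents of a parabola is the principle of the quadratic scoring rule [3].

## 2 Model of Information Leakage

We use the model of [12]. A pure strategy protects at most $k$ of the $n$ targets. If target $b$ is attacked, the defender receives $r_b$ when it is protected and $c_b<r_b$ otherwise. The game is zero-sum. All our results also hold if exactly $k$ targets must be protected, since every defender strategy we construct protects exactly $k$.

It is convenient to work with losses. Let $z_b$ indicate that $b$ is **unprotected**, and put $\ell_b=-c_b$ and $d_b=r_b+\ell_b>0$. An attack on $b$ causes the loss $\lambda_b=d_bz_b-r_b$. For a mixed strategy, define
$$\Phi_0=\max_b \mathbf E[\lambda_b],\qquad \Phi_a=\max_b\mathbf E[z_a\lambda_b]+\max_b\mathbf E[(1-z_a)\lambda_b].$$
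These are the expected losses when nothing leaks and when target $a$ leaks. The two models are as follows.

1. **PRIL.** The loss is $p_0\Phi_0+\sum_a p_a\Phi_a$ for a given probability vector $p$. Leakage is *uniform* if $p_a=(1-p_0)/n$ for all $a$.
2. **ADIL.** The loss is $p_0\Phi_0+(1-p_0)\max_a\Phi_a$.

The optimal utility $\mathrm{OPT}$ is the negative of the minimum loss. A game has *leakage support* of size $m$ if the sum or maximum over $a$ is restricted to $m$ given targets.

The *plan* $a\to b$ is the following response to a leak at $a$: attack $a$ if it is unprotected, and otherwise attack $b$. Its loss is
$$\pi_{ab}=\ell_az_a+(1-z_a)\lambda_b=-r_b+(\ell_a+r_b)z_a+d_bz_b-d_bz_az_b. \tag{1}$$
Write $x_a=\mathbf E[z_a]$ and $x_{ab}=\mathbf E[z_az_b]$. Unlike in [12], these are probabilities of being unprotected. Then
$$\mathbf E[(1-z_a)\lambda_b]=L_b(x_a)-d_bx_{ab},\qquad\text{where } L_b(x)=d_bx_b-r_b(1-x). \tag{2}$$
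We call $L_b$ the *line* of $b$. Note that $\mathbf E[\lambda_b]=L_b(0)$.

A small example shows how numbers can store a graph. Take four targets and three resources, with $r=(0,0,0,4)$ and $c=(-1,-1,-4,-12)$. Leave one target unprotected, drawn with probabilities $x=(0.1,\,0.4,\,0.25,\,0.25)$. The four lines are $0.1$, $0.4$, $1$ and $4x$. An attacker who sees target 1 protected evaluates them at $0.1$ and attacks target 3. One who sees target 2 protected evaluates them at $0.4$ and attacks target 4. Thus the probability $x_a$ selects where the arcs out of $a$ go, and the slope $r_b$ selects where the arcs into $b$ come from. One target can carry both numbers, and so can connect two arbitrary parts of a graph.

## 3 Hardness of Computing the Optimal Defender Strategy

Fix a rational $p_0\in[0,1)$. The *gap problem* is the following. We are given an integer $U$ and a game with nonnegative integer payoffs bounded by a fixed polynomial in $n$. We must distinguish $\mathrm{OPT}\ge U+1$ from $\mathrm{OPT}\le U$.

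Both reductions start from the NP-hard problem of deciding whether a graph $G=(V,E)$ has a clique of size $s\le |V|$ [6]. By adding vertices adjacent to all others, we assume $s\ge100$. Put
$$h=s+3\binom s2,\qquad \beta_0=\frac s2-\frac1s,\qquad \beta=\frac s2-\frac1{2s}.$$

**Lemma 1.** *Suppose $G$ has no $s$-clique. If a subgraph has $j\ge1$ vertices and $t$ edges, and $j+3t\le h$, then $t\le\beta_0(j-1)$.*

*Proof.* If $j<s$, then $t\le\frac j2(j-1)\le\beta_0(j-1)$. If $j\ge s$, then $t\le\binom s2-1\le\beta_0(s-1)$. The first inequality holds for $j=s$ because there is no clique, and for $j>s$ because $j+3t\le h$. ∎

**Core and fillers.** The targets consist of a *core* $C$ and a set $F$ of $h-1$ identical *fillers*. The defender has $k=|C|-1$ resources, so $n-k=h$. For a pure strategy, let $Z\subseteq C$ be the set of unprotected core targets and let $f$ be the number of protected fillers. The resource constraint gives
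$$0\le f\le\min(|Z|,h)-1. \tag{3}$$
For $1\le|Z|\le h$, let $\langle Z\rangle$ be the strategy that protects $C\setminus Z$ and a uniformly random set of $|Z|-1$ fillers. We write $\langle a\rangle$ for $\langle\{a\}\rangle$.

Each filler has $\ell=\ell_F$ and $d=(h-1)R$, for parameters chosen later. Attacking a uniformly random filler causes the loss $\lambda_F=\ell_F-Rf$. The corresponding plan $a\to F$ has loss
$$\pi_{aF}=\ell_F+(\ell_a-\ell_F)z_a-Rf(1-z_a). \tag{4}$$

The core contains $V$, $E$ and the set $H=\{(v,e):v\in e\}$ of *half-edges*. It carries an acyclic digraph that includes the arcs $v\to(v,e)\to e$. An edge is *complete* in $Z$ if $Z$ contains the edge, its two half-edges and its two endpoints. An $s$-clique, together with its edges and half-edges, forms a *clique set* $Z^*$. This set has $h$ targets and $4\binom s2$ arcs. Given arc weights, $w(Z)$ denotes the total weight of the arcs inside $Z$.

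**Lemma 2.** *Suppose the arc weights are nonnegative and the arcs entering any one target weigh at most $\Lambda$ in total. Let $\kappa\le\Lambda$, and suppose $w(Z)\le\kappa(|Z|-1)$ whenever $1\le|Z|\le h$. Then every pure strategy satisfies*
$$\Lambda(|Z|-1)-w(Z)\ge(\Lambda-\kappa)f.$$

*Proof.* While $|Z|>h$, delete a sink of the digraph induced on $Z$. This does not increase the left side. Once $|Z|\le h$, apply the hypothesis and (3). ∎

**Precision.** We number the vertices and the edges by $1,2,\dots$ and use $v$ and $e$ also for these numbers. Let $N=|V|+|E|$, measured after the preprocessing in each reduction, and let $\epsilon>0$ be small. We write $O^*(\epsilon^j)$ for a quantity of absolute value at most $N^{O(1)}\epsilon^j$, and $\Omega^*(\epsilon^j)$ for one that is at least $N^{-O(1)}\epsilon^j$. The hidden exponents depend only on $p_0$. Only finitely many such estimates occur, so all comparisons below hold when $1/\epsilon$ is a sufficiently large fixed integer power of $N$.

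Each reduction produces real payoffs of magnitude at most $\epsilon^{-2}$, with every $d_a\ge\epsilon$, and a threshold. The minimum loss is at least the threshold if there is no $s$-clique. It is below the threshold by at least $\epsilon^8$ otherwise. Changing every payoff by at most $1$ changes the loss by at most $1$. So multiplying by $\epsilon^{-9}$, rounding and shifting gives an instance of the gap problem.

### 3.1 Uniform Probabilistic Leakage

**Theorem 1.** *For every fixed rational $p_0\in[0,1)$, the gap problem for PRIL with uniform leakage is NP-hard. The reduction maps an instance of $s$-clique to a game with $n-k=O(s^2)$.*

#### Proof of Theorem 1

Let the input graph have $\nu$ vertices. Put $D=2\nu$, and let $G$ consist of $M=6s^3(D+1)$ disjoint copies of the input graph. Put $\Lambda=1/\epsilon$. Besides $V\cup H\cup E$, the core contains:

- $2D$ *stubs* for each vertex $v$, each with an arc from $v$;
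- $D-2$ *watchers* for each edge $e$, each with an arc to $e$;
- $\Lambda$ *spares*, which have no arcs.

Every edge target thus has exactly $D$ incoming arcs. Let $P$ be the set of stubs, edges and spares. These are the core targets with no outgoing arc. Define
$$\xi_0=4D+3,\qquad \rho_v=4D+\epsilon v,\qquad\rho_e=1+\epsilon e,\qquad I(\rho)=\rho-\epsilon(\rho\xi_0+\rho^2/2).$$
The table gives the payoffs, together with a probability $x_a$ for each core target.

| Target | $r$ | Second payoff parameter | $x$ |
|---|---|---|---|
| vertex $v$ | $\Lambda$ | $\ell=\Lambda-\rho_v$ | $\epsilon(\xi_0+\rho_v)$ |
| watcher of $e$ | $\Lambda$ | $\ell=\Lambda-\rho_e$ | $\epsilon(\xi_0+\rho_e)$ |
| half-edge $(v,e)$ | $\rho_v$ | $d=I(\rho_v)/x$ | $\epsilon(\xi_0+\rho_e)$ |
| stub $b$ of $v$ | $\rho_v$ | $d=(\Lambda+\rho_v)/(1+q_{vb})$ | $I(\rho_v)/d$ |
| edge $e$ | $\rho_e$ | $d=(\Lambda+\rho_e)/(D+1)$ | $I(\rho_e)/d$ |
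| spare | $\Lambda$ | $\ell=\Lambda$ | equal shares, so that $\sum_{a\in C}x_a=1$ |

The numbers $q_{ab}$ are defined on the arcs as follows. Arcs into edge targets have $q=1$. For a half-edge $i=(v,e)$ we have $d_i=\Lambda\big(\frac D{D+1}+O^*(\epsilon)\big)$, and we set
$$q_{vi}=\frac{\Lambda+\rho_v-\rho_e}{d_i}-1=\frac1D+O^*(\epsilon).$$
The stubs $b$ of $v$ share equally what is needed to make the $q$'s out of $v$ sum to $1$. Since $\deg v<D/2$, this gives $0<q_{vb}\le 1/(2D)$.

The core targets other than spares have total probability $O^*(\epsilon)$, so each spare has $x=\epsilon(1-O^*(\epsilon))$. Every core target satisfies $r_a>0$, $0<\ell_a\le\Lambda$ and $\ell_ax_a\ge1/2$.

It remains to specify the fillers. Let $\psi(y)=4y/(3y+1)$, and put
$$u=\frac{\Lambda}{D+1},\quad \kappa=u\,\psi(\beta),\quad \omega_0=\frac{p_0n}{1-p_0},\quad T=\omega_0+|P|,\quad \ell_F=0,\quad R=\frac{\Lambda-\kappa}T.$$
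Then $\Omega^*(1)\le R\le1$, and all payoffs are $O^*(1/\epsilon)$. Since $\psi'\ge 1/s^2$ on $[0,s/2]$,
$$\psi(\beta_0)+\frac1{2s^3}\le\psi(\beta)\le\psi(s/2)-\frac1{2s^3}. \tag{5}$$

The reference strategy is $\theta^0=\sum_{a\in C}x_a\langle a\rangle$. We first show that the attacker's best responses to it are the arcs.

**Lemma 3.** *Against $\theta^0$, the best attacks are:*

- *$a$ itself, if $a\in C$ is seen unprotected;*
- *the out-neighbors of $a$, if $a\in C\setminus P$ is seen protected;*
- *the fillers, if $a\in P$ is seen protected or nothing leaks.*

*In the corresponding maximum in $\Phi_a$ or $\Phi_0$, every other target is worse by at least $\epsilon^3/2$.*

*Proof.* We have $\mathbf E[z_a\lambda_a]=\ell_ax_a\ge1/2$, while $\mathbf E[z_a\lambda_b]\le0$ for $b\ne a$. This proves the first item.

For the other two items, use (2) with $x_{ab}=0$ for distinct core targets. A filler yields $0$. A vertex, watcher or spare yields $-\Lambda+O^*(1)$. A half-edge, stub or edge $b$ has $d_bx_b=I(r_b)$, so
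$$L_b(\epsilon\xi)=\epsilon\Big(r_b(\xi-\xi_0)-\frac{r_b^2}2\Big)=\frac\epsilon2\Big((\xi-\xi_0)^2-(\xi-\xi_0-r_b)^2\Big). \tag{6}$$
Attacking the protected target $a$ itself yields less than $L_a(x_a)$.

Write $x_a=\epsilon\xi$. If $a\notin P$, then $\xi-\xi_0$ is one of the numbers $\rho_v,\rho_e$. The targets $b$ in (6) whose $r_b$ equals that number are exactly the out-neighbors of $a$. They yield at least $\epsilon/2$. Distinct $\rho$'s differ by at least $\epsilon$, which gives the margin.

If $a\in P$, then $\xi\le4D+2+O^*(\epsilon)<\xi_0$, so (6) is at most $-\epsilon/2$. The same holds at $\xi=0$, which is the case of no leak. ∎

Let $\mathcal L=\omega_0\Phi_0+\sum_a\Phi_a$. This is the PRIL loss multiplied by $n/(1-p_0)$. Apart from leaks at fillers, the responses in Lemma 3 contribute the expectation of
$$g=\omega_0\lambda_F+\sum_{a\in P}\pi_{aF}+\sum_{a\to b}q_{ab}\pi_{ab}.$$

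Expand $g$ using (1) and (4). The coefficient of the monomial $z_a$ is:

- $\ell+\rho_v$ for a vertex;
- $\ell+\rho_e$ for a watcher;
- $(1+q_{vi})d_i-\rho_v+\rho_e$ for a half-edge;
- $(1+q_{vb})d_b-\rho_v$ for a stub;
- $(D+1)d_e-\rho_e$ for an edge;
- $\ell$ for a spare.

Each of these equals $\Lambda$. With arc weights $w_{ab}=q_{ab}d_b$ and $K=\Lambda-\sum_{a\to b}q_{ab}r_b$, we obtain
$$g=K+\Lambda(|Z|-1)-w(Z)-(\Lambda-\kappa)f+Rf\,|Z\cap P|. \tag{7}$$
Arcs into stubs weigh less than $u$, and all other arcs weigh $u+O^*(1)$. In particular, the weight entering any target is at most $\Lambda$.

**Lemma 4.** *If $G$ has no $s$-clique, every mixed strategy has $\mathcal L\ge K$.*

*Proof.* Let $1\le|Z|\le h$, let $j=|Z\cap V|$, and let $t$ be the number of complete edges. For each complete edge, delete the arc to it from one of its half-edges. Ignoring directions, what remains on $Z$ is a forest with at most one element of $V$ in each component. Hence $Z$ contains at most $|Z|-\max(j,1)+t$ arcs.

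We claim that this number is at most $\psi(\beta_0)(|Z|-1)$. If $j=0$, then $t=0$, and the claim follows from $\psi(\beta_0)\ge1$. If $j\ge1$, then $j+3t\le|Z|\le h$, so Lemma 1 gives $t\le\beta_0(j-1)$. This inequality is equivalent to
$$t-(j-1)\le(\psi(\beta_0)-1)(3t+j-1).$$
The claim follows because $3t+j-1\le|Z|-1$.

By (5) and $u=\Omega^*(1/\epsilon)$, we conclude that $w(Z)\le(\kappa-2)(|Z|-1)$. Lemma 2, applied with $\kappa-2$, and (7) now give $g\ge K+2f$ for every pure strategy.

When a filler leaks, let the attacker attack it if it is unprotected, and attack a fixed edge target otherwise. The loss is $0$ in the first case and at least $-2$ in the second. Summed over the fillers, this is at least $-2f$. Hence $\mathcal L\ge\mathbf E[g-2f]\ge K$. ∎

**Lemma 5.** *If $G$ has an $s$-clique, some mixed strategy has $\mathcal L\le K-\Omega^*(\epsilon^4)$.*

*Proof.* Take clique sets $Z^*_1,\dots,Z^*_M$, one in each copy, and a spare $o$. With $\eta=\epsilon^5$, consider the mixed strategy
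$$\theta=\theta^0+\eta\Big(\frac1M\sum_{j=1}^M\langle Z^*_j\rangle-\langle o\rangle\Big).$$
Each expectation in Lemma 3 changes by $O^*(\epsilon^4)$, so no new attack becomes best.

The ties among best attacks also persist. The fillers remain symmetric. If $b$ is an out-neighbor of a vertex $v$, then $z_b\le z_v$ in every strategy added or removed. In those strategies $(1-z_v)\lambda_b=-\rho_v(1-z_v)$, which does not depend on $b$. Therefore
$$\omega_0\Phi_0+\sum_{a\in C}\Phi_a=\mathbf E_\theta[g].$$

By (7), $g=K$ on every $\langle a\rangle$. A clique set has $4\binom s2=\psi(s/2)(h-1)$ arcs, each of weight $u+O^*(1)$. By (5) and (7), on $\langle Z_j^*\rangle$ we have
$$g=K+\kappa(h-1)-w(Z^*_j)+O^*(1)\le K-\frac{u(h-1)}{3s^3}.$$

It remains to bound $\Phi_a$ for a filler $a$. Attacks on fillers never cause a positive loss. For $b\in C$, Lemma 3 gives $\mathbf E_\theta[z_a\lambda_b]=\mathbf E_{\theta^0}[\lambda_b]+O^*(\epsilon^4)<0$. Also $\lambda_b\le\Lambda z_b$, and $b$ lies in at most one $Z^*_j$, so $\mathbf E_\theta[(1-z_a)\lambda_b]\le\eta\Lambda/M$. Thus $\Phi_a\le\eta\Lambda/M=\eta u/(6s^3)$.

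Adding the $h-1$ fillers gives $\mathcal L\le K-\eta u(h-1)/(6s^3)$. ∎

Since $n=O^*(1/\epsilon)$, Lemmas 4 and 5 give a gap of $\Omega^*(\epsilon^5)$ in the loss. This proves Theorem 1. ∎

### 3.2 Adversarial Leakage

**Theorem 2.** *For every fixed rational $p_0\in[0,1)$, there is a polynomial-time reduction from the clique problem on $\nu$ vertices to the gap problem for ADIL with $O(\nu^2)$ targets. The same holds for PRIL when the leakage probabilities are part of the input.*

The new difficulty is that the attacker chooses the leak. All the plans that encode the graph must now have the same expected loss, even when they start at different targets. This requires one more adjustable number per half-edge. We obtain it by giving each half-edge a second way of being unprotected in the reference strategy.

#### Proof of Theorem 2

**The core.** Add $\max(\nu,100)$ universal vertices to the input graph and increase $s$ accordingly. The graph now has at most $2s$ vertices, none of them isolated, and $s=O(\nu)$. Put
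$$\bar\kappa=\frac{2\beta}{\beta+1},\qquad\bar\tau=2-\bar\kappa,\qquad\text{so that}\quad \frac{\bar\kappa}{\bar\tau}=\beta,\quad \frac4{s+2}<\bar\tau<\frac4s .$$
Let $A$ be a set of $\lceil\bar\tau(h-2)/2\rceil-1$ new targets. Then $2s\le|A|\le3s$.

Pad the graph with a disjoint 6-regular graph, the cube of a cycle, so that $|A|+|V|=h-1$. This adds at least $1.4s^2$ vertices and creates no $s$-clique. The resulting graph $G$ has $4s^2\le|E|=O(s^2)$ and degrees between $1$ and $2s$. By the choice of $|A|$,
$$\sigma:=2|V|-\bar\kappa(h-2)=\bar\tau(h-2)-2|A|+2\in(2,4].$$

The core is $C=A\cup V\cup H\cup E\cup\{o\}$, where $o$ is one further target. Hence $n=O(\nu^2)$. The arcs are $v\to(v,e)\to e$, together with all arcs from $A$ to $V$. The *designated plans* are these arcs and the plan $o\to F$.

**Nominal values.** Give each core target $a$ a number $\bar x_a$ that depends only on its class. These numbers are determined by $\sum_{a\in C}\bar x_a=1$ and
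$$\frac{\bar x_V}{\bar x_A}=\frac{2|A|}{\bar\kappa(h-2)},\qquad\frac{\bar x_H}{\bar x_V}=\frac{\sigma}{2\bar\kappa|E|},\qquad\frac{\bar x_E}{\bar x_H}=\bar\tau,\qquad\frac{\bar x_o}{\bar x_E}=\frac13 .$$
The first three ratios are below $1/10$, and $\Omega^*(1)\le\bar x_a\le1/200$ for all $a$. Put
$$W=2+\epsilon\bar x_H,\qquad\gamma=\frac{\bar x_H}{1-3\bar x_V},\qquad\bar\ell_F=\frac1{1-\bar x_E/2},\qquad d^*=\frac{2-\bar\ell_F}{\bar x_o},$$
and define three lines
$$\bar L_V(x)=1+\epsilon\gamma(x-2\bar x_V),\qquad\bar L_H(x)=1,\qquad\bar L_E(x)=1+\epsilon(2\bar x_H-x).$$
The highest of these is $\bar L_V$ at $\bar x_A$, $\bar L_H$ at $\bar x_V$, and $\bar L_E$ at both $\bar x_H$ and $\bar x_E$. In each case the margin is $\Omega^*(\epsilon)$. Moreover, $\bar L_V(1-\bar x_V)=\bar L_E(\bar x_H)=W-1$.

**Exact values.** Put $\delta=\epsilon^3$. In five steps we define the payoffs, the reference probabilities, and a positive weight $\omega$ for each designated plan. Throughout, $i=(v,e)$ denotes a half-edge.

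*Step 1.* Set
$$x_v=\bar x_V+\delta v,\qquad x_i=\bar x_H+\delta e,\qquad r_i=\delta v,\qquad r_e=-\epsilon+\delta e .$$
Define $\ell_v$, $\ell_i$ and then $y_i$ by
$$\ell_vx_v=W-1-\tfrac12\delta^2v^2,\qquad \ell_ix_i=1+\epsilon^2+\epsilon\delta e-\tfrac12\delta^2e^2, \tag{8}$$
$$d_i(x_i-y_i)-r_i(1-\bar x_V)=1-\tfrac12\delta^2v^2. \tag{9}$$
Then $d_iy_i=\epsilon^2+O^*(\epsilon^3)$. Let $Y=\sum_iy_i$.

*Step 2.* Define $\kappa$ and $(\alpha_v)_{v\in V}$ by the linear equations
$$\alpha_v=2-\kappa\sum_{i\text{ at }v}\frac{\ell_v+r_i}{d_i},\qquad\sum_v\alpha_v=\kappa(h-2), \tag{10}$$
and put $\tau=2-\kappa$. Each fraction in (10) equals $\bar x_H/\bar x_V+O^*(\epsilon)$. Hence $\kappa=\bar\kappa+O^*(\epsilon)$ and $\alpha_v=2-\sigma\deg(v)/(2|E|)+O^*(\epsilon)$. Since $\sigma\deg(v)/(2|E|)\le1/s$, we have
$$\kappa+\tfrac23\tau\le\alpha_v\le2,\qquad \kappa/\tau=\beta+O^*(\epsilon). \tag{11}$$
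Set $\omega_{vi}=\kappa/d_i$ and $\omega_{ie}=\tau/(\ell_i+r_e)$.

*Step 3.* For an edge $e$ with half-edges $i,i'$, set $d_e=2/(\omega_{ie}+\omega_{i'e})$. Define $x_e$ by
$$d_ex_e-r_e(1-\bar x_H)=W-1-\epsilon^2-\tfrac12\delta^2e^2. \tag{12}$$
Then $d_e=1/\bar x_E+O^*(\epsilon)$ and $x_e=\bar x_E+O^*(\epsilon)$.

*Step 4.* The targets in $A$ are identical, with reward $1$ and common parameters $x_A$ and $\ell_A$. For $x_A\in[\bar x_A/2,\,2\bar x_A]$, define $\ell_A$ and the rewards $r_v$ by
$$\ell_Ax_A=W-\bar L_V(x_A),\qquad(\ell_v+r_v)(x_v-Y)-r_v(1-x_A)=\bar L_V(x_A). \tag{13}$$
By (8), the second equation reads
$$r_v(1-x_A-x_v+Y)=\bar L_V(1-\bar x_V)-\bar L_V(x_A)+O^*(\epsilon^2).$$
So $r_v=\epsilon\gamma+O^*(\epsilon^2)$. Give every arc from $A$ to $v$ the weight $\omega_{Av}=\alpha_v/(|A|d_v)$, and choose $x_A$ so that
$$\sum_v\omega_{Av}(\ell_A+r_v)=2. \tag{14}$$
The left side is continuous in $x_A$ and equals $2\bar x_A/x_A+O^*(\epsilon)$ on the whole interval. Therefore a solution exists, and every solution is $\bar x_A+O^*(\epsilon)$.

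*Step 5.* Define $x_o$ by $\sum_{a\in C}x_a-(h-1)Y=1$, so that $x_o=\bar x_o+O^*(\epsilon)$. Give the plan $o\to F$ the weight $\omega_o=2/d^*$. Let $T$ be the total weight of all designated plans, and set
$$\omega_0=\frac{p_0T}{1-p_0},\qquad R=\frac\tau{\omega_0+\omega_o},\qquad\ell_F=W-d^*x_o+R(h-1)Y, \tag{15}$$
together with $\ell_o=\ell_F+d^*$ and $r_o=1$. Then $\ell_F=\bar\ell_F+O^*(\epsilon)$.

All payoffs are $O^*(1)$ and all $d_a$ are $\Omega^*(1)$. Only (14) requires more than rational arithmetic. Bisection approximates a solution of it to any inverse-polynomial accuracy. Every quantity that depends on $x_A$ does so with derivative $O^*(1)$, because all denominators are $\Omega^*(1)$. The rounded instance can therefore be computed in polynomial time.

**The reference strategy.** For $i\in H$, let $Z_i=A\cup V\cup\{i\}$, a set of size $h$. The strategy $\theta^0$ plays $\langle Z_i\rangle$ with probability $y_i$. It plays $\langle a\rangle$ with probability $x_a-Y$ for $a\in A\cup V$, with probability $x_a-y_a$ for $a\in H$, and with probability $x_a$ for the other core targets.

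These probabilities are all $\Omega^*(\epsilon^2)$, and they sum to $1$ by Step 5. The marginals of $\theta^0$ are the numbers $x_a$. For distinct core targets, $x_{ab}$ equals $Y$ within $A\cup V$, equals $y_i$ between $A\cup V$ and $i\in H$, and is $0$ otherwise.

A *pure response* of the attacker consists of a leaking target and an attack for each of the two observations. We count $o\to b$ as designated for every filler $b$.

**Lemma 6.** *Against $\theta^0$, every designated plan has expected loss $W$, and every other pure response has expected loss at most $W-\Omega^*(\epsilon^6)$. If nothing leaks, the fillers are the best attacks by a margin of $\Omega^*(1)$.*

*Proof.* The plans from $A$ to $V$ have expected loss $W$ by (13). So does $o\to F$, by (4) and (15). For $i=(v,e)$ and any $v'\in V$ and $e'\in E$, equations (2), (8), (9) and (12) give
$$\mathbf E[\pi_{v'i}]=W-\tfrac12\delta^2(v-v')^2,\qquad\mathbf E[\pi_{ie'}]=W-\tfrac12\delta^2(e-e')^2. \tag{16}$$
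In particular, the remaining designated plans have expected loss $W$.

Suppose $a\in C$ is seen unprotected. Attacking $a$ yields $\ell_ax_a>0.9$. Another core target $b$ yields $d_bx_{ab}-r_bx_a\le O^*(\epsilon)$. A filler yields at most $\ell_Fx_a<0.1$.

Now suppose $a\in C$ is seen protected. Then $\mathbf E[(1-z_a)\lambda_b]$ is as follows.

- If $b=a$, it is $-r_a(1-x_a)\le O^*(\epsilon)$.
- If $b\in A\cup\{o\}$, it is at most $\ell_bx_b-(1-x_a-x_b)<1/2$.
- If $b$ is a filler, it is $\bar\ell_F(1-\bar x_a)+O^*(\epsilon)$. This is $1+\Omega^*(1)$ for $a=o$, and $1-\Omega^*(1)$ for every other $a$.
- If $b\ne a$ lies in the class $X\in\{V,H,E\}$, it is $\bar L_X(\bar x_a)+O^*(\epsilon^2)$.

To check the last item, note that $L_b$ and $\bar L_X$ agree to within $O^*(\epsilon^2)$ in slope. They also agree to that accuracy at one point, by (13), (9) and (12) respectively. Finally, their slopes are $O^*(\epsilon)$, while $x_a-\bar x_a=O^*(\epsilon)$ and $x_{ab}=O^*(\epsilon^2)$.

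Hence, when $a$ lies in $A$, $V$, $H$ or $\{o\}$, the best class to attack is $V$, $H$, $E$ or $F$ respectively, by a margin of $\Omega^*(\epsilon)$. Within that class, (16) gives a margin of $\delta^2/2$ over the plans that are not designated. A leak at an edge target yields at most
$$\bar L_E(1-\bar x_E)+\bar L_E(\bar x_E)+O^*(\epsilon^2)=2-\epsilon(1-4\bar x_H)+O^*(\epsilon^2)\le W-\Omega^*(\epsilon).$$

If nothing leaks, core targets yield at most $1+O^*(\epsilon)$, while fillers yield $\bar\ell_F+O^*(\epsilon)=1+\Omega^*(1)$. A filler is protected with probability $Y=O^*(\epsilon^2)$, so a leak there yields at most $\Phi_0+O^*(\epsilon^2)<1.1$. ∎

Let $\mathcal L=\omega_0\Phi_0+T\max_a\Phi_a$. This is the ADIL loss multiplied by $T/(1-p_0)$. Every mixed strategy satisfies $\mathcal L\ge\mathbf E[g]$, where
$$g=\omega_0\lambda_F+\omega_o\pi_{oF}+\sum_{a\to b}\omega_{ab}\pi_{ab}.$$

The coefficient of each monomial $z_a$ in $g$ is $2$. This is (14) for $A$, (10) for $V$, the identity $\kappa+\tau=2$ for $H$, Step 3 for $E$, and Step 5 for $o$. With arc weights $w_{ab}=\omega_{ab}d_b$ and $K=2+(\omega_0+\omega_o)\ell_F-\sum_{a\to b}\omega_{ab}r_b$, we obtain
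$$g=K+2(|Z|-1)-w(Z)-\tau f+\omega_oRfz_o. \tag{17}$$

An arc from $A$ to $v$ weighs $\alpha_v/|A|$, and an arc $v\to i$ weighs $\kappa$. The two arcs into an edge target weigh $2$ in total, and each weighs $1+O^*(\epsilon)<\kappa$. By (10), $w(Z_i)=\kappa(h-1)$. Hence $g=K$ on the whole support of $\theta^0$.

**Lemma 7.** *If $G$ has no $s$-clique, then $g\ge K$ for every pure strategy.*

*Proof.* By Lemma 2 with $\Lambda=2$, it suffices to show that $w(Z)\le\kappa(|Z|-1)$ for $1\le|Z|\le h$. If $Z$ misses $A\cup V$, its arcs form a forest with weights at most $\kappa$, and the bound holds.

Otherwise, let $S=Z\cap V$, $j=|S|$ and $\mu=|Z\cap A|/|A|$. Let $t$ be the number of complete edges, and write $\alpha(S)=\sum_{v\in S}\alpha_v$.

Each edge of $G$ owns three targets and four arcs. If the edge is complete, these contribute $2\kappa+2-3\kappa=\tau$ to $w(Z)-\kappa|Z|$. If it is not, $Z$ contains no more of its arcs than of its targets, so the contribution is at most $0$. Therefore
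$$w(Z)-\kappa(|Z|-1)\le\mu\,\alpha(S)+\tau t-\kappa(\mu|A|+j-1). \tag{18}$$
We also have $3t\le h-\mu|A|-j$. We show in four cases that the right side of (18) is at most $0$.

*Case $j=0$.* Here $t=0$ and $\mu|A|\ge1$.

*Case $1\le j\le s$.* We have $\alpha(S)\le2s\le\kappa|A|$. By Lemma 1 and (11), $\tau t\le\tau\beta_0(j-1)\le\kappa(j-1)$.

*Case $s<j<|V|$.* Replace $t$ by its upper bound $(h-\mu|A|-j)/3$. The result is affine in $\mu$, so it suffices to check $\mu=0$ and $\mu=1$. At $\mu=0$ it is at most $\tau\binom s2-\kappa s<0$. At $\mu=1$, put $j'=|V|-j\ge1$. By (10) and (11), the value there is
$$\frac\tau3(j'+1)-\sum_{v\notin S}(\alpha_v-\kappa)\le\frac\tau3(1-j')\le0 .$$

*Case $j=|V|$.* Put $j'=|A\setminus Z|$. Then $3t\le j'+1$, so $t\le j'$ by integrality. By (10), the right side of (18) equals
$$\tau t+\kappa j'-\frac{\kappa(h-2)}{|A|}\,j'\le j'\Big(2-\frac{\kappa(h-2)}{|A|}\Big)\le0 .\qquad∎$$

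**Lemma 8.** *If $G$ has an $s$-clique, some mixed strategy has $\mathcal L\le K-\Omega^*(\epsilon^7)$.*

*Proof.* By (11), a clique set $Z^*$ satisfies
$$w(Z^*)-\kappa(h-1)=\tau\binom s2-\kappa(s-1)=\tau(s-1)\Big(\frac s2-\frac\kappa\tau\Big)=\Omega^*(1).$$
So $g=K-\Omega^*(1)$ on $\langle Z^*\rangle$. We will move a little probability to $\langle Z^*\rangle$ while keeping the designated plans tied.

We seek a signed combination $\chi$ of the strategies $\langle a\rangle$ and $\langle Z_i\rangle$, with coefficients $O^*(1)$, such that $\langle Z^*\rangle+\chi$ has total mass $0$ and gives all designated plans a common value $\Delta$.

Let $\dot y_i$ be the coefficient of $\langle Z_i\rangle$ in $\chi$, and let $\dot Y=\sum_i\dot y_i$. Let $\dot x_a$ be the total coefficient of the sets containing $a$, and require a common value $\dot x_A$ on $A$. These variables determine $\chi$. The constant terms in (1) and (4) cancel at total mass $0$, so the requirements are
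$$\begin{aligned}
(\ell_A+r_v)\dot x_A+d_v(\dot x_v-\dot Y)-\Delta&=\ast &&(v\in V),\\
(\ell_v+r_i)\dot x_v+d_i(\dot x_i-\dot y_i)-\Delta&=\ast&&(i=(v,e)\in H),\\
(\ell_i+r_e)\dot x_i+d_e\dot x_e-\Delta&=\ast&&(i=(v,e)\in H),\\
d^*\dot x_o-R(h-1)\dot Y-\Delta&=\ast,\\
\textstyle\sum_{a\in C}\dot x_a-(h-1)\dot Y&=-1 .
\end{aligned}$$
Each $\ast$ is an $O^*(1)$ number contributed by $\langle Z^*\rangle$. One equation per vertex suffices in the first line because $Z^*$ misses $A$.

In the first three lines, replace each $\ell_a+r_b$ by $1/\bar x_a$ and each $d_b$ by $1/\bar x_b$. This changes the coefficient matrix by $O^*(\epsilon)$. The modified system can be solved for *any* right-hand side, as follows.

1. Set $\Delta=0$ and $\dot x_e=0$, and solve the third line for $\dot x_i$.
2. Choose $\dot x_v$ so that $\dot x_v/\bar x_V$ equals the right side of the first line.
3. Solve the second line for $\dot y_i$.
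4. Set $\dot x_A=\dot Y\bar x_A/\bar x_V$, which satisfies the first line. Solve the fourth line for $\dot x_o$.
5. To satisfy the last line, add a multiple of the vector given by $\dot x_a=\bar x_a$ for $a\neq o$, $\dot x_o=2/d^*$, $\dot y=0$ and $\Delta=2$. This vector contributes $0$ to the first four lines and at least $1/2$ to the last.

Thus the modified matrix has a right inverse $Q$ of norm $O^*(1)$. The true matrix times $Q$ is the identity plus $O^*(\epsilon)$, and so has an inverse of norm at most $2$. The required $\chi$ therefore exists.

Let $\theta=\theta^0+\epsilon^7(\langle Z^*\rangle+\chi)$. This is a mixed strategy, because the probabilities in $\theta^0$ are $\Omega^*(\epsilon^2)$. Every expectation changes by $O^*(\epsilon^7)$, and the fillers remain symmetric. By Lemma 6 and the choice of $\chi$, all designated plans remain best responses, and the fillers remain best when nothing leaks. Hence $\mathcal L=\mathbf E_\theta[g]$. Since $g=K$ on the support of $\theta^0$, this equals $K-\Omega^*(\epsilon^7)$. ∎

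As $T=O^*(1)$, Lemmas 7 and 8 prove the theorem for ADIL.

For PRIL, let $p_a$ be $(1-p_0)/T$ times the total weight of the designated plans starting at $a$. The PRIL loss of any strategy is then at least $(1-p_0)\mathbf E[g]/T$ and at most its ADIL loss, so the same gap holds. The gap survives rounding the $p_a$ to rationals with a sufficiently large polynomial denominator. This proves Theorem 2. ∎

## 4 Consequences for Algorithms

Throughout this section, $p_0\in[0,1)$ is a fixed rational. We begin with approximation and sampling. As in [12], approximation ratios refer to games with nonnegative payoffs.

**Corollary 1.** *The following hold both for PRIL with uniform leakage and for ADIL.*

1. *Deciding whether $\mathrm{OPT}$ reaches a given threshold is strongly NP-complete.*
2. *Unless $\mathrm P=\mathrm{NP}$, no algorithm lists a mixed strategy of utility at least $(1-\zeta)\mathrm{OPT}$ in time polynomial in the input size and $1/\zeta$.*
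3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with that running time outputs a pure strategy whose distribution has utility at least $(1-\zeta)\mathrm{OPT}$.*

*Proof.* The utility of a mixed strategy depends only on its pairwise marginals. By Carathéodory's theorem, some optimal strategy has support of size at most $n^2+1$. Guessing this support and solving a linear program shows membership in NP. Hardness follows from Theorems 1 and 2.

For the other two items, take an instance of the gap problem and set $\zeta=1/(2\max_a r_a)$. The resulting strategy has utility at least $U+\frac12$ in one case and at most $U$ in the other. A listed strategy can be evaluated exactly. For a sampler, polynomially many independent runs estimate the pairwise marginals well enough to determine the utility within $1/8$ with high probability. ∎

The third item applies even to strategies with exponentially large support, such as those produced by the sampling algorithms of [12].

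We next consider small leakage support. The oracle of [12, Lemma 4] runs in time $\mathrm{poly}(n,k,2^m)$. Combined with the ellipsoid method, it solves both models in polynomial time when $m=O(\log n)$.

**Corollary 2.** *Assume the Exponential Time Hypothesis. Then neither ADIL nor PRIL with arbitrary leakage probabilities can be solved in time $2^{o(\sqrt m)}$ times a polynomial in the input size. For any fixed $\zeta>0$, neither can be solved in polynomial time on games with $m\le(\log_2 n)^{2+\zeta}$.*

*Proof.* Under this hypothesis, the clique problem on $\nu$ vertices has no $2^{o(\nu)}$-time algorithm [5]. Theorem 2 produces games with $m=O(\nu^2)$ targets, which proves the first claim.

For the second claim, add non-leaking targets whose costs exceed every original reward, until $n\ge2^{m^{1/(2+\zeta)}}$. These targets are never attacked, and protecting one is the same as leaving a resource idle. The gap is therefore preserved, and the padded instance has size $2^{o(\nu)}$. ∎

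Finally, the clique problem is W[1]-hard with parameter $s$ [4], and Theorem 1 has $n-k=O(s^2)$. This gives the following.

**Corollary 3.** *PRIL with uniform leakage is W[1]-hard when parameterized by the resource shortfall $n-k$.*

## 5 Conclusions and Discussions

One leaked bit makes the basic zero-sum security game strongly NP-hard, whether the leak is uniform or adversarial. The difficulty that Xu et al. found in the defender oracle thus belongs to the game, and no change of formulation removes it unless P = NP.

Our gaps are inverse-polynomial, so they do not rule out a $(1-\zeta)$-approximation for fixed $\zeta$. Two questions about exact computation also remain. The first is whether the true dependence on the leakage support is $2^{\Theta(m)}$, which would close the range between $\log n$ and $\log^2 n$. The second is whether the game is fixed-parameter tractable in the number of resources $k$, since our reductions protect almost all of the core.

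## References

[1] N. Alon, Y. Emek, M. Feldman and M. Tennenholtz. Adversarial leakage in games. *SIAM Journal on Discrete Mathematics*, 2013.

[2] R. Andersen and K. Chellapilla. Finding dense subgraphs with size bounds. *WAW*, 2009.

[3] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[4] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 1995.

[5] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[7] D. Korzhyk, V. Conitzer and R. Parr. Complexity of computing optimal Stackelberg strategies in security resource allocation games. *AAAI*, 2010.

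[8] J. Letchford and V. Conitzer. Solving security games on graphs via marginal probabilities. *AAAI*, 2013.

[9] M. Tambe. *Security and Game Theory: Algorithms, Deployed Systems, Lessons Learned*. Cambridge University Press, 2011.

[10] H. Xu. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. *EC*, 2016. arXiv:1603.02377.

[11] H. Xu, S. Dughmi, M. Tambe and V. L. Noronha. Mitigating the curse of correlation in security games by entropy maximization. *AAMAS*, 2018. arXiv:1703.03912.

[12] H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi and M. Tambe. Security games with information leakage: Modeling and computation. *IJCAI*, 2015. arXiv:1504.06058.
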